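\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\ }{\hfill$\square$\par}

\newcommand{\thetaml}{\widehat{\theta}_{\mathrm{ML}}}
\newcommand{\thetamix}{\widehat{\theta}_{\mathrm{mix}}}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\title{Safe Data-Driven Mixing with Maximum Likelihood:
A Flow Criterion, and Why Two Kernels Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regularized or empirical Bayes (EB) estimator is often protected against a
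wrong prior by mixing it with maximum likelihood (ML), using weights chosen
from the same data. This paper determines when such protection is possible.
For general base estimators and arbitrary measurable weights, we characterize
all attainable excess mean squared error (XMSE) profiles. Weights that gain
somewhere and lose nowhere exist if and only if the reversed corrections carry
a flow of finite energy. For one base estimator the criterion is an integral
along a trajectory. It gives the largest safe weight and extends the
positive-part James--Stein rule to any smooth target. One scaled kernel can be
safeguarded exactly when an effective rank exceeds two, and for a linear base
estimator this condition is necessary at every sample size. Two base
estimators behave differently: a scale-equivariant shrinking pair in general
position can be safeguarded exactly when the dimension is at least three.
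Two kernels that each fail alone can even have a mixture that beats ML at
every parameter in finite samples. Finally, the fixed-weight oracle is always
attainable as a pointwise limit, as is every function of Baire class one,
but it can be unattainable in any locally uniform sense.
\end{abstract}

\begin{IEEEkeywords}
Empirical Bayes, excess mean squared error, model averaging, Stein effect,
regularized system identification.
\end{IEEEkeywords}

\section{Introduction}

Kernel-based regularization usually improves an impulse-response estimate
\cite{pillonetto2022}, but a poorly matched kernel can make it worse than
maximum likelihood (ML). With $N$ observations both effects have order
$N^{-2}$, and the coefficient is the excess mean squared error (XMSE) of
\cite{ju2025xmse}. Chen and Zheng \cite{chen2026} proposed to accept only a
fraction $\omega$ of the empirical Bayes (EB) correction. The best
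deterministic $\omega$ is no worse than either ML or EB, but it depends on the
true parameter. They estimate it from the data and leave the risk of the
resulting estimator open.

Behind this problem lies a question that arises whenever an unbiased estimator
is averaged with biased ones: can \emph{any} data-driven weights gain somewhere
without losing elsewhere? Stein's theorem does not settle it, because weights
can only rescale the corrections they are given. This paper answers the
question. Its contributions are the following, where $n$ is the dimension of
the parameter.
\begin{enumerate}
\item We characterize the XMSE profiles attainable by measurable weights, with
the weights inside the expectation (Theorem~\ref{thm:profiles}).
\item We prove that a dictionary of base estimators can be safeguarded if and
only if it carries a flow of finite energy (Theorem~\ref{thm:flow}).
\item For one base estimator we find the largest safe weight
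(Theorem~\ref{thm:single}) and an exactly safe finite-sample rule
(Theorem~\ref{thm:exact}). Under white input, an $\ell_p$ penalty with
$p\ge1$ can be safeguarded exactly when $n/(n-1)<p\le2$. The lasso therefore
fails in every dimension.
\item We show that two scale-equivariant shrinkers in general position can be
safeguarded exactly when $n\ge3$ (Theorem~\ref{thm:generic}). For kernels it is
enough that their worst directions differ, and the dominance over ML is then
exact (Theorem~\ref{thm:kernels}).
\item For a linear base estimator we prove that the classical trace condition
is necessary at each sample size, among all measurable weights
(Theorem~\ref{thm:linear}).
\item We show that the oracle of \cite{chen2026} is attainable pointwise
(Theorem~\ref{thm:pointwise}), but not locally uniformly for the
tuned/correlated kernel used there (Corollary~\ref{cor:oracle}).
\end{enumerate}

\section{Related Work}

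Sufficient conditions for a scalar shrinkage factor to improve on ML begin
with James and Stein \cite{james1961}. The condition that a trace exceed twice
the largest eigenvalue is due to Bock and Brown \cite{bock1975,brown1975}, whose
necessity results concern spherically symmetric rules. Stein \cite{stein1981}
proved its sufficiency for shrinkage toward a symmetric linear smoother.
Related sufficient conditions cover convex targets \cite{kuriki2000}, multiple
targets \cite{george1986,bhagwat2026}, and averaging estimators in econometrics
\cite{hansen2016,cheng2019}. Aggregation theory \cite{bellec2018,peng2026}
matches the best member of a dictionary up to a positive remainder, so it does
not decide dominance. The XMSE has also been used to design Bayes estimators
that imitate EB \cite{ju2026bayes}. Here the base estimators are given, and the
aim is a condition that is both necessary and sufficient over all weights.

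The model for such a condition is Brown's link between admissibility and
recurrence \cite{brown1971}, together with its second-order versions
\cite{ghosh1981,levit1986}. In that theory a correction may point in any
direction. Theorem~\ref{thm:flow} is a counterpart for prescribed directions,
and its form is borrowed from Lyons' flow test for transience
\cite{lyons1983}. The proof of Theorem~\ref{thm:generic} uses the fact that
switching between vector fields smooths a measure, an idea from
\cite{bakhtin2012,benaim2015}. Theorem~\ref{thm:pointwise} belongs to the
tradition of Hodges' example, surveyed in \cite{vovk2009}. Superefficiency at
every parameter was observed in nonparametric problems in \cite{brown1997}.

\section{Problem Setup}

We use the finite impulse response model $Y=\Phi\theta_0+E$, where
$E\sim\mathcal N(0,\sigma^2I_N)$, the variance $\sigma^2$ is known, and
$\theta_0\in\R^n$ with $n$ fixed. The matrix $\Phi$ is deterministic, has full
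column rank, and satisfies $\Phi^\top\Phi/N\to\Sigma\succ0$. Write
\[
 X=\thetaml\sim\mathcal N(\theta_0,W_N),\qquad
 W_N=\sigma^2(\Phi^\top\Phi)^{-1},
\]
and $S_N=NW_N\to S=\sigma^2\Sigma^{-1}$. The risk is
$\mse(\widehat\theta)=\E|\widehat\theta-\theta_0|^2$, with the Euclidean norm.
Positive constants $c,C$ may change between occurrences.

Let $p$ be the density of $X$. Since $(x-\theta_0)p=-W_N\nabla p$, every
measurable $g$ of at most linear growth satisfies
\begin{multline}\label{eq:stein}
 \mse(X+g(X))-\mse(X)\\
 =\int\{|g|^2p-2(W_Ng)\cdot\nabla p\}\,dx .
\end{multline}
This is the weak form of Stein's identity \cite{stein1981}. If $v\ge0$ and
\begin{equation}\label{eq:cert}
 |g|^2+2\dv(W_Ng)\le-v
\end{equation}
in the sense of distributions on $\R^n$, then testing against truncations of
$p$ shows that \eqref{eq:stein} is at most $-\E\,v(X)$. We often use the change
of variables $\dv_x(Ag)=\dv_zg$ for $z=A^{-1}x$.

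Three published results are used.
\begin{enumerate}
\item[(T1)] \emph{Minimax theorem} \cite{fan1953}. Let a real function $F(u,v)$
be convex and lower semicontinuous in $u$ on a compact convex set, and concave
in $v$ on a convex set. Then $\min_u\sup_vF=\sup_v\min_uF$.
\item[(T2)] \emph{Commutator lemma} \cite[Lemma II.1]{diperna1989}. For a $C^1$
field $f$, a bounded function $\omega$, and standard mollifiers
$k_\varepsilon$, the difference
$\dv\{(\omega*k_\varepsilon)f\}-\{\dv(\omega f)\}*k_\varepsilon$ tends to zero
in $L^1_{\rm loc}$.
\item[(T3)] \emph{Accessibility} \cite{krener1974}. Suppose smooth fields on a
compact manifold are bracket generating, that is, they and their iterated Lie
brackets span every tangent space. Then from each starting point some
composition of their flows, viewed as a function of the running times, has
full rank at arbitrarily small positive times.
\end{enumerate}

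\section{Data-Driven Mixed Estimator}

Let $X+d_{j,N}(X)$, $j=1,\ldots,J$, be the base estimators. Weights are
measurable functions $\omega_N$ of the data with values in
$\Lambda=\{w\in[0,1]^J:\sum_jw_j\le1\}$. They define
\begin{align*}
 \thetamix&=X+\textstyle\sum_j\omega_{j,N}\,d_{j,N}(X),\\
 \Delta_N(\theta_0)&=N^2\{\mse(\thetamix)-\mse(\thetaml)\}.
\end{align*}
Replacing $\omega_N$ by $\E[\omega_N\mid X]$ cannot increase $\Delta_N$, so we
take the weights to be functions of the sufficient statistic $X$.

Fix an open set $\Theta\subset\R^n$. The weights \emph{attain} a profile
$q\in L^1_{\rm loc}(\Theta)$ if
\begin{equation}\label{eq:attain}
 \int_D(\Delta_N-q)_+\,d\theta\to0
 \quad\text{for every compact }D\subset\Theta .
\end{equation}
They are \emph{safe} if they attain $q=0$. They are \emph{useful} if
$\int_D(\Delta_N)_-\not\to0$ for some compact $D\subset\Theta$. The base
estimators \emph{can be safeguarded} if some weights are both safe and useful.

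Condition \eqref{eq:attain} is weaker than a locally uniform bound, so our
impossibility results apply to such bounds as well.
Theorem~\ref{thm:pointwise} shows that a purely pointwise requirement would
impose no real restriction.

\section{Main Results}

We first reduce the statistical problem to a differential inequality and decide
when that inequality has a nonzero solution. We then solve it for one base
estimator and for dictionaries in general position. Pointwise limits are
treated last. The following assumption holds throughout this section.

\begin{assumption}[Second-order corrections]\label{ass:main}
The maps $d_{j,N}$ are measurable and $|d_{j,N}(x)|\le C(1+|x|)$. There are
smooth fields $b_j$ on $\Theta$ such that, near each compact subset of
$\Theta$, the map $Nd_{j,N}$ is eventually $C^1$ and converges to $b_j$ in
$C^1$.
\end{assumption}

We call $f_j=-Sb_j$ the \emph{reversed corrections}. Let $\cW$ be the convex,
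weak-$*$ compact set of measurable maps $\omega:\Theta\to\Lambda$. Put
$b_\omega=\sum_j\omega_jb_j$, $f_\omega=-Sb_\omega$, and
\[
 \cX\omega=|b_\omega|^2-2\dv f_\omega .
\]
A \emph{test function} is a nonnegative $\rho\in C_c^\infty(\Theta)$, and
inequalities for $\cX\omega$ are read through
\[
 \langle\cX\omega,\rho\rangle
 =\int\{\rho|b_\omega|^2+2f_\omega\cdot\nabla\rho\}.
\]
They extend by mollification to compactly supported Lipschitz $\rho\ge0$. The
pairing is convex and weak-$*$ lower semicontinuous in $\omega$.

\begin{lemma}[Random-weight XMSE]\label{lem:limit}
(i) If $\omega_N\to\omega$ in $C^1$ near $\theta_0\in\Theta$, then
$\Delta_N(\theta_0)\to\cX\omega(\theta_0)$. The convergence is uniform in
$\theta_0$ if $\omega_N=\omega$ is smooth with compact support in $\Theta$.

(ii) If $\omega_N\to\omega$ weak-$*$ along a subsequence, then along it
$\liminf\int\rho\Delta_N\ge\langle\cX\omega,\rho\rangle$ for every test
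function $\rho$.
\end{lemma}

\begin{proof}
Let $g_N=N\sum_j\omega_{j,N}d_{j,N}$, and let $\varphi_N$ be the
$\mathcal N(0,W_N)$ density. In (i), multiplying $g_N$ by a smooth cutoff equal
to one near $\theta_0$ changes $\Delta_N(\theta_0)$ by an exponentially small
amount. So we may assume that the $g_N$ converge in $C^1$ and have a common
compact support. By \eqref{eq:stein},
$\Delta_N=\{|g_N|^2+2\dv(S_Ng_N)\}*\varphi_N$, which converges uniformly.

For (ii), put $\rho_N=\rho*\varphi_N$. Then
\[
 \int\rho\Delta_N=\int\{|g_N|^2\rho_N-2(S_Ng_N)\cdot\nabla\rho_N\}.
\]
The contribution from outside a compact neighborhood of the support of $\rho$
is exponentially small. On that neighborhood $\rho_N\to\rho$ in $C^1$, while
$g_N$ is bounded and converges weakly to $b_\omega$. Weak lower semicontinuity
of the quadratic term finishes the proof.
\end{proof}

\begin{remark}[The missing cross term]
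For $J=1$ and an EB base estimator, in the notation of \cite{chen2026},
\[
 \cX\omega=\omega^2B_{\rm EB}+\omega(V_{\rm EB}+H_{\rm EB})
 +2\sigma^2b^\top\Sigma^{-1}\nabla\omega .
\]
Here $B_{\rm EB}=|b|^2$ and $V_{\rm EB}+H_{\rm EB}=-2\dv f$. The last term of
the display is the contribution left open in that paper. It has the same order
as the other two, so consistency of a plug-in weight does not give it the
oracle risk.
\end{remark}

\begin{theorem}[Attainable profiles]\label{thm:profiles}
For $q\in L^1_{\rm loc}(\Theta)$ the following are equivalent.
\begin{enumerate}
\item[(a)] Some weights attain $q$.
\item[(b)] Some $\omega\in\cW$ satisfies $\cX\omega\le q$.
\item[(c)] Every test function $\rho$ satisfies
\[
 \int q\rho\ge\int\min_{w\in\Lambda}\{\rho|b_w|^2+2f_w\cdot\nabla\rho\}.
\]
\end{enumerate}
Every weak-$*$ limit point of weights that attain $q$ satisfies (b).
\end{theorem}

\begin{proof}
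Under (a), $\limsup\int\rho\Delta_N\le\int q\rho$. Compactness of $\cW$ and
Lemma~\ref{lem:limit}(ii) give (b) and the last assertion.

Assume (b), and exhaust $\Theta$ by compact sets $D_k$. By (T2),
$\cX(\omega*k_\varepsilon)-(\cX\omega)*k_\varepsilon\to0$ in $L^1_{\rm loc}$,
and $(\cX\omega)*k_\varepsilon\le q*k_\varepsilon$. Mollifying $\omega$ and
cutting it off outside a neighborhood of $D_k$ therefore gives a smooth,
compactly supported $\omega^k\in\cW$ with
$\int_{D_k}(\cX\omega^k-q)_+\le1/k$. By Lemma~\ref{lem:limit}(i), the weights
$\omega^{k(N)}$ attain $q$ if $k(N)\to\infty$ slowly enough.

The right side of (c) equals $\min_{\omega\in\cW}\langle\cX\omega,\rho\rangle$,
by a measurable choice of the minimizer. Applying (T1) to
$\langle\cX\omega,\rho\rangle-\int q\rho$ shows that (b) and (c) are
equivalent.
\end{proof}

\begin{theorem}[Flow criterion]\label{thm:flow}
The following are equivalent.
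\begin{enumerate}
\item[(a)] The base estimators can be safeguarded.
\item[(b)] Some $\omega\in\cW$ has $\cX\omega\le0$, with $b_\omega\ne0$ on a
set of positive measure.
\item[(c)] There is a flow of finite energy: some $\omega\in\cW$ satisfies
\[
 \dv f_\omega\ge0,\qquad \dv f_\omega\ne0,\qquad
 \int_\Theta|b_\omega|^2<\infty .
\]
\end{enumerate}
If (c) holds for a fixed $N$ with $(\Theta,b_j,S)$ replaced by
$(\R^n,d_{j,N},W_N)$, then some weights give $\Delta_N(\theta_0)<0$ for every
$\theta_0$.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Take a subsequence with $\int_D(\Delta_N)_-\ge c$ along
which the weights converge weak-$*$ to $\omega$. Then $\cX\omega\le0$. For a
test function $\rho\ge1_D$, safety and Lemma~\ref{lem:limit}(ii) give
$\langle\cX\omega,\rho\rangle\le-c$. Hence $b_\omega\ne0$.

(b)$\Rightarrow$(a). We have
\begin{equation}\label{eq:half}
 \cX(\omega/2)=\tfrac12\cX\omega-\tfrac14|b_\omega|^2
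 \le-\tfrac14|b_\omega|^2 .
\end{equation}
By Theorem~\ref{thm:profiles} this profile is attained, and weights that attain
it are safe and useful.

(b)$\Rightarrow$(c). Write $\mathcal E(\omega)=\int|b_\omega|^2$. Choose a
compact $D$ with $c_0=\frac14\int_D|b_\omega|^2>0$. Given a test function
$\psi\ge1_D$, put $\omega'=\psi1_{\{\psi<1\}}\omega/2$. Testing
\eqref{eq:half} against $\min(\psi,1)^2$ gives
\[
 -4\int f_{\omega'}\cdot\nabla\psi\ge c_0+\mathcal E(\omega').
\]
After division of $\omega'$ by $\max\{1,\mathcal E(\omega')^{1/2}\}$, the energy
is at most one and the left side is at least $\min(c_0,1)$. Apply (T1) on the
compact convex set $\{\mathcal E\le1\}\subset\cW$. It yields one $\omega''$ in
this set such that $-\int f_{\omega''}\cdot\nabla\psi\ge c$ for all test
functions $\psi\ge1_D$. In particular $\dv f_{\omega''}\ne0$. Replacing $\psi$
by $\psi+t\rho$ and letting $t\to\infty$ gives $\dv f_{\omega''}\ge0$.

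(c)$\Rightarrow$(b). The distribution $\mu=\dv f_\omega$ is a nonzero Radon
measure. Choose a compact $D$ with $\mu(D)>0$. For a test function
$\rho\ge1_D$ and $t\in(0,1]$, put $\omega'=t1_{\{\rho<1\}}\omega$. Then
\begin{align*}
 \langle\cX\omega',\rho\rangle
 &\le t^2\mathcal E(\omega)+2t\int f_\omega\cdot\nabla\min(\rho,1)\\
 &\le t^2\mathcal E(\omega)-2t\mu(D).
\end{align*}
For a small $t$ independent of $\rho$, this is at most $-c$. By (T1), one
$\omega''\in\cW$ has $\langle\cX\omega'',\rho\rangle\le-c$ for all test
functions $\rho\ge1_D$. As before, $\cX\omega''\le0$ and $b_{\omega''}\ne0$.

The last implication used only local boundedness of the $b_j$. It therefore
applies at a fixed $N$, where \eqref{eq:half} becomes \eqref{eq:cert} with a
nonzero $v$. This proves the final assertion.
\end{proof}

With one base estimator, the flow must follow the trajectories of a single
field. Let $h$ be a $C^1$ field on $\Theta$ and let $\beta\ge0$ be continuous.
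Let $x_t$, $0\le t<\zeta(x)$, be the maximal solution of $\dot x_t=h(x_t)$ with
$x_0=x$. Its Jacobian determinant is $G_t=\exp\int_0^t\dv h(x_s)\,ds$. Define
\begin{equation}\label{eq:U}
 U[h,\beta](x)=\sup_{0\le T<\zeta(x)}
 \Big\{\int_0^T\frac{\beta(x_t)}{G_t}\,dt+\frac1{G_T}\Big\}.
\end{equation}
This function is lower semicontinuous and takes values in $[1,\infty]$.

\begin{lemma}[Maximal solution]\label{lem:max}
The function $1/U[h,\beta]$ is the largest measurable $\nu:\Theta\to[0,1]$, up
to null sets, that satisfies $\dv(\nu h)\ge\beta\nu^2$.
\end{lemma}

\begin{proof}
Let $\rho$ be a test function supported in $\{\zeta>t\}$, and transport it by
setting $\rho_s(x_s)=\rho(x)$ for $0\le s\le t$. With $A(s)=\nu(x_s)G_s$,
\[
 \frac{d}{ds}\int A(s)\rho\,dx=\frac{d}{ds}\int\nu\rho_s
 =\langle\dv(\nu h),\rho_s\rangle .
\]
Integrating in $s$, and conversely letting $t\downarrow0$, shows that the
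inequality in the lemma is equivalent to
\begin{equation}\label{eq:line}
 A(t)\ge A(0)+\int_0^tA(s)^2\frac{\beta(x_s)}{G_s}\,ds
\end{equation}
for each $t$ and almost every $x$ with $\zeta(x)>t$.

Let $\nu$ be a solution. For almost every $x$, \eqref{eq:line} holds at almost
every $t$. Denote its right side by $\bar A(t)$. Then $\bar A(t)\le G_t$ for
all $t$ by continuity, and $\bar A'\ge\bar A^2\beta/G$ almost everywhere. If
$\nu(x)>0$, integration gives
\[
 \frac1{\nu(x)}\ge\int_0^T\frac{\beta(x_t)}{G_t}\,dt+\frac1{\bar A(T)} .
\]
Hence $\nu\le1/U$.

Now let $\nu=1/U$. If $U(x)=\infty$, then $U(x_t)=\infty$ for all $t$, and
\eqref{eq:line} is trivial. Otherwise $1/A(t)+\int_0^t\beta/G$ is the supremum
in \eqref{eq:U} restricted to $T\ge t$, so it is nonincreasing. Thus $A$ is
nondecreasing and $A'\ge A^2\beta/G$ almost everywhere. This implies
\eqref{eq:line}.
\end{proof}

\begin{theorem}[Largest safe weight]\label{thm:single}
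Let $J=1$, and put
\[
 \omega^\circ=1/U[f,|b|^2],\qquad
 \bar\omega=1/U[f,\tfrac12|b|^2]\le2\omega^\circ .
\]
Then $\cX\bar\omega\le0$, and every weak-$*$ limit point of safe weights is at
most $\bar\omega$ almost everywhere. The profile $-(\omega^\circ)^2|b|^2$ is
attainable. The base estimator can be safeguarded if and only if
$U[f,|b|^2]$ is finite on a subset of $\{b\ne0\}$ of positive measure.
\end{theorem}

\begin{proof}
The inequality $\cX\omega\le0$ reads $\dv(\omega f)\ge\frac12|b|^2\omega^2$.
The inequality $\cX\omega\le-\omega^2|b|^2$ reads
$\dv(\omega f)\ge|b|^2\omega^2$. Apply Lemma~\ref{lem:max} to both, and then
Theorems~\ref{thm:profiles} and~\ref{thm:flow}.
\end{proof}

\begin{remark}[Relation to the oracle weight]
Suppose $\dv f>0$ along the trajectory from $x$. The oracle weight of
\cite{chen2026} is then $\omega^\star=\min\{1,\dv f/|b|^2\}$. Since
$\int_0^T(\dv f)/G_t\,dt=1-1/G_T$, we obtain
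$\omega^\circ(x)\ge\inf_t\omega^\star(x_t)$. The safe weight thus depends on the
oracle weight along the whole trajectory. If the oracle weight is interior and
constant along trajectories, its risk is attainable.
\end{remark}

\begin{corollary}[Bridge penalties]
Let $\Sigma=I$, $\sigma=1$, and $p\ge1$. Let the base estimator minimize
$\frac12|Y-\Phi\theta|^2+p^{-1}\sum_i|\theta_i|^p$, and let $\Theta$ consist of
the vectors with no zero coordinate. The estimator can be safeguarded if and
only if $(n-1)p>n$ and $p\le2$.
\end{corollary}

\begin{proof}
Comparing the objective with its value at zero gives $|d_N(x)|\le C|x|$. The
implicit function theorem gives Assumption~\ref{ass:main} with
$f(x)_i=\operatorname{sign}(x_i)|x_i|^{p-1}$. By symmetry, consider the positive
orthant. There $G_t=\prod_i(x_{t,i}/x_i)^{p-1}\ge1$, so only the integral in
\eqref{eq:U} matters.

For $p<2$, every coordinate grows like $t^{1/(2-p)}$. The integrand has order
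$t^{-(n-2)(p-1)/(2-p)}$, which is integrable exactly when $(n-1)p>n$. For $p=2$
the integrand is $|x|^2e^{-(n-2)t}$. For $p>2$ and almost every $x$, one
coordinate $x_{t,i}$ explodes while the others stay bounded. The integrand is
then at least $c\,\dot x_{t,i}$, so the integral diverges.
\end{proof}

A second base estimator allows the flow to branch. To use this freedom we need
the following alternative. Let $\mathbb S$ be the unit sphere. A function is
$k$-homogeneous if $a(rz)=r^ka(z)$ for all $r>0$.

\begin{lemma}[Homogeneous alternative]\label{lem:alt}
Let $h_1,\ldots,h_J$ be smooth $1$-homogeneous fields on $\R^n\setminus\{0\}$.
Suppose that no smooth $(-2)$-homogeneous functions $a_j\ge0$ satisfy
\begin{equation}\label{eq:strict}
 \dv\Big(\sum_ja_jh_j\Big)\ge|z|^{-2}.
\end{equation}
Then some probability measure $\nu$ on $\mathbb S$ has the following property.
If $F_t$ is the flow of $h=\sum_jc_jh_j$ with constants $c_j\ge0$, and
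$T_tu=F_tu/|F_tu|$, then
\begin{equation}\label{eq:dual}
 \nu(T_tA)\ge\int_A\frac{\det DF_t(u)}{|F_tu|^2}\,d\nu(u)
\end{equation}
for all $t\ge0$ and all Borel sets $A\subset\mathbb S$.
\end{lemma}

\begin{proof}
The restrictions to $\mathbb S$ of the left sides of \eqref{eq:strict} form a
convex cone in $C(\mathbb S)$. This cone misses the open cone of strictly
positive functions. Separation gives a probability measure $\nu$ with
$\int\dv(ah)\,d\nu\le0$ for every such $h$ and every smooth $(-2)$-homogeneous
$a\ge0$. The function $a_t=(a\circ F_t)\det DF_t$ is of the same kind and
satisfies $\partial_ta_t=\dv(a_th)$. Hence $\int a_t\,d\nu\le\int a\,d\nu$. This
is an inequality between measures on $\mathbb S$, so it extends to the
indicator of $T_tA$.
\end{proof}

A base estimator that is equivariant under joint rescaling of $(Y,\sigma)$, and
whose limiting correction is proportional to $\sigma^2$, has a
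$(-1)$-homogeneous $b_j$. This is the case for EB with an estimated kernel
scale.

\begin{theorem}[Dictionaries in general position]\label{thm:generic}
Let $\Theta=\R^n\setminus\{0\}$. Assume that each $b_j$ is $(-1)$-homogeneous
and shrinks, in the sense that $\theta^\top\Sigma b_j(\theta)<0$. Assume that
the tangential parts of the fields $u\mapsto b_j(Su)$ are bracket generating on
$\mathbb S$. Then the base estimators can be safeguarded if and only if
$n\ge3$. In that case a profile $-c/|\theta|^2$ is attainable.
\end{theorem}

The bracket condition holds for a generic pair of smooth fields
\cite{lobry1972}, so $J=2$ is typically enough.

\begin{proof}
Use $z=S^{-1}\theta$ and put $h_j(z)=-|z|^2b_j(Sz)$. In these coordinates the
reversed corrections are $h_j/|z|^2$, and $z\cdot h_j\ge c|z|^2$.

Let $n\le2$, and consider a flow as in Theorem~\ref{thm:flow}(c), with
divergence $\mu$. For a compact $D$, choose a radial test function
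$\psi\ge1_D$ that is nondecreasing up to a radius $R$. The flow points outward,
so
\[
 \mu(D)\le C\,\mathcal E(\omega)^{1/2}\|\nabla\psi\|_{L^2(|z|>R)} .
\]
A logarithmic cutoff makes the last norm arbitrarily small. Thus $\mu=0$, a
contradiction.

Let $n\ge3$. If \eqref{eq:strict} has a solution, the weights
$\omega_j=\varepsilon|z|^2a_j$ belong to $\cW$ for small $\varepsilon$, and
$\cX\omega\le(C\varepsilon^2-2\varepsilon)|z|^{-2}$. By
Theorem~\ref{thm:profiles}, it remains to exclude the measure $\nu$ of
Lemma~\ref{lem:alt}.

Let $\ell(u)$ be the supremum of the numbers $L\ge0$ such that $\nu$ dominates
$L$ times surface measure near $u$. In polar coordinates, $\det DF_t(u)$ equals
$|F_tu|^n$ times the Jacobian of $T_t$ at $u$. So \eqref{eq:dual} gives, along
the flow of each $h_j$,
\begin{equation}\label{eq:density}
 \ell(T_tu)\ge|F_tu|^{n-2}\ell(u)\ge e^{c(n-2)t}\ell(u).
\end{equation}

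By \eqref{eq:dual}, the support of $\nu$ is invariant under all the forward
flows. By compactness it contains a minimal nonempty closed invariant set
$\mathcal M$. The points reachable from any point of $\mathcal M$ are dense in
$\mathcal M$.

Fix $u_0\in\mathcal M$. By (T3), a composition $T_{\mathbf t}u_0$ has full rank
in $\mathbf t$ at some positive vector $\mathbf t_0$. For $\mathbf t$ in a small
ball around $\mathbf t_0$, \eqref{eq:dual} shows that $\nu$ dominates a fixed
multiple of its image under $T_{\mathbf t}$. Draw $\mathbf t$ uniformly from
this ball. By the implicit function theorem, for all $u$ near $u_0$ the law of
$T_{\mathbf t}u$ dominates a fixed multiple of surface measure on a fixed open
set $O$ of points reachable from $u_0$. Neighborhoods of $u_0$ have positive
$\nu$-measure. Averaging over $\mathbf t$ thus gives $\ell\ge c$ on
$O\subset\mathcal M$.

By \eqref{eq:density}, $\ell$ takes arbitrarily large values on $\mathcal M$.
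Let $v\in O$. Applying (T3) to the fields with reversed sign shows that $v$ is
reachable from every point of some nonempty open subset of $O$. By density,
$v$ is reachable from every point of $\mathcal M$. Now \eqref{eq:density} gives
$\ell(v)=\infty$ for every $v\in O$, which is impossible for a finite measure.
\end{proof}

A function is of \emph{Baire class one} if it is a pointwise limit of
continuous functions.

\begin{theorem}[Pointwise XMSE]\label{thm:pointwise}
Let $J=1$ and suppose that $b$ has no zero in $\Theta$. For $q:\Theta\to\R$,
there are weights with $\Delta_N(\theta_0)\to q(\theta_0)$ at every
$\theta_0\in\Theta$ if and only if $q$ is of Baire class one.
\end{theorem}

\begin{proof}
Each $\Delta_N$ is continuous, which proves necessity. Conversely, write
$q=\lim_kq_k$ with $q_k$ smooth. The relatively closed sets
$H_m=\{\sup_k|q_k|\le m\}$ cover $\Theta$.

For each $m$, every point has a neighborhood $V$ with the following property:
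for every smooth $r$ with $|r|\le m+1$, the equation $\cX\omega=r$ has a smooth
solution $\omega:V\to[0,1]$. Indeed, in local coordinates with $f=\partial_1$
the equation is
\[
 2\partial_1\omega=\omega^2|b|^2-2\omega\dv f-r .
\]
The right side is bounded while $\omega\in[0,1]$. It suffices to start from
$\omega=1/2$ on a transversal and to take $V$ short.

Hence $\Theta$ is a countable union of compact sets
$D_i\subset H_{m_i}\cap V_i$, where $V_i$ has this property for $m_i$. Let
$D_{i,k}$ consist of the points of $D_i$ at distance at least $1/k$ from
$\bigcup_{l<i}D_l$. For fixed $k$ these compact sets are disjoint. Each point of
$\Theta$ lies in $D_{i,k}$ for some $i$ and all large $k$.

For $i\le k$, solve the equation on $V_i$, taking for $r$ a smooth truncation of
$q_k$ that equals $q_k$ on $H_{m_i}$. Join the solutions by cutoffs that have
disjoint supports and equal one near the sets $D_{i,k}$. This gives a smooth,
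compactly supported $\omega^k\in\cW$ with $\cX\omega^k=q_k$ on
$\bigcup_{i\le k}D_{i,k}$. Thus $\cX\omega^k\to q$ everywhere. Use the weights
$\omega^{k(N)}$ with $k(N)\to\infty$ slowly, and apply
Lemma~\ref{lem:limit}(i).
\end{proof}

In particular, the oracle XMSE is the pointwise XMSE of a data-driven mixture,
and so is the oracle XMSE minus any constant. Pointwise XMSE alone therefore
singles out no best weight.

\section{Scaled Kernel Special Case}

Let $K_j\succ0$ be kernels and let $Q_j=K_j^{-1}$. The corresponding EB
corrections are
\[
 d_{j,N}(x)=-W_N\{\eta_{j,N}(x)K_j+W_N\}^{-1}x .
\]
We assume that each scale estimate $\eta_{j,N}$ is a positive definite quadratic
form converging to a positive definite form $\eta_j$. This covers the one-step
EB and SURE-type rules of \cite{chen2026}. Assumption~\ref{ass:main} holds on
$\Theta=\R^n\setminus\{0\}$ with $b_j(\theta)=-SQ_j\theta/\eta_j(\theta)$. Put
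\[
 M_j=SQ_jS .
\]

We say that symmetric matrices $M_j\succeq0$ have a \emph{common dominant
direction} if some unit vector $e$ satisfies
\[
 M_je=\lambda^{(j)}e,\qquad \Tr M_j\le2\lambda^{(j)}\qquad\text{for all }j .
\]
Such an $e$ is a top eigenvector of every $M_j$. For one matrix the condition
means that the effective rank $\Tr M/\lambda_{\max}(M)$ is at most two. The next
lemma replaces the bracket condition by the absence of such a direction.

\begin{lemma}[Linear fields]\label{lem:matrices}
Let $n\ge3$, $M_j\succeq0$, and $\sum_jM_j\succ0$. If there is no common dominant
direction, then \eqref{eq:strict} has a solution for $h_j(z)=M_jz$.
\end{lemma}

\begin{proof}
Suppose there is no solution, and take $\nu$ from Lemma~\ref{lem:alt}. Let
$\mathcal C$ be the set of matrices $\sum_jc_jM_j$ with all $c_j>0$. Let
$M\in\mathcal C$ have eigenvalues $\lambda_1\ge\cdots\ge\lambda_n>0$. With
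$F_t=e^{tM}$, \eqref{eq:dual} gives
\begin{equation}\label{eq:mass}
 \nu(T_tA)\ge e^{t(\Tr M-2\lambda_1)}\nu(A).
\end{equation}
Taking $A=\mathbb S$ shows that $\Tr M\le2\lambda_1$. Since $n\ge3$, the
eigenvalue $\lambda_1$ is simple. Let $e$ be a unit eigenvector for it.

On $e^\perp$ we have $|F_tu|\le e^{t\lambda_2}$, and $\Tr M>2\lambda_2$. Hence
\eqref{eq:dual} forces $\nu(e^\perp)=0$. For a suitable sign of $e$ and some
$\delta>0$, the cap $A=\{u:u\cdot e\ge\delta\}$ then has positive measure. Its
image $T_tA$ lies within distance $r_t=Ce^{-t(\lambda_1-\lambda_2)}$ of $e$.

Suppose that $M_je$ is not parallel to $e$ for some $j$. For small times, the
spherical flow of $M_j$ is uniformly Lipschitz and moves $e$ along a
bi-Lipschitz curve. It therefore produces at least $c/r_t$ disjoint images of
$T_tA$. By \eqref{eq:dual}, each has measure at least $c\,\nu(T_tA)$. Together
with \eqref{eq:mass} this gives
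\[
 1\ge c\,e^{t(\lambda_1-\lambda_2)}e^{t(\Tr M-2\lambda_1)}
 =c\,e^{t(\lambda_3+\cdots+\lambda_n)},
\]
which fails for large $t$. So $e$ is an eigenvector of every $M_j$.

The top eigenvalue is simple throughout $\mathcal C$. The set of
$M'\in\mathcal C$ for which $e$ is the top eigenvector is therefore nonempty,
open, and closed in $\mathcal C$, so it equals $\mathcal C$. Thus
$\Tr M'\le2e^\top M'e$ on $\mathcal C$ and, by continuity, at each $M_j$. This
makes $e$ a common dominant direction, a contradiction.
\end{proof}

\begin{theorem}[One kernel and several kernels]\label{thm:kernels}
(i) If $n\ge3$ and the $M_j$ have no common dominant direction, then there are
weights such that, for all large $N$ and all $\theta_0\in\R^n$,
\[
 \mse(\thetamix)\le\mse(\thetaml)-\frac{c}{N^2|\theta_0|^2+N}.
\]

(ii) A single scaled-kernel EB estimator can be safeguarded if and only if
$\Tr M>2\lambda_{\max}(M)$.
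\end{theorem}

\begin{proof}
(i) Take the $a_j$ from Lemma~\ref{lem:matrices} and put $z=S_N^{-1}x$. Then
$N\eta_{j,N}d_{j,N}=-M_{j,N}(z)z$, where
\[
 M_{j,N}(z)=S_N\{K_j+S_N/(N\eta_{j,N}(x))\}^{-1}S_N\succ0 .
\]
For $|z|\ge R/\sqrt N$,
\[
 \|M_{j,N}(z)-M_j\|+|z|\,\|DM_{j,N}(z)\|\le o(1)+C/R^2 .
\]
Fix a large $R$. For large $N$, the field $H=\sum_ja_jM_{j,N}(z)z$ then satisfies
$\dv H\ge\frac12|z|^{-2}$, $|H|\le C/|z|$, and $z\cdot H\ge0$ in this region.

Let $\chi$ be a smooth nondecreasing function of $|z|$ that vanishes up to
$R/\sqrt N$ and equals one from $2R/\sqrt N$ on. Set
$\omega_{j,N}=\varepsilon\chi\,\eta_{j,N}a_j$. The products $\eta_{j,N}a_j$ are
uniformly bounded, so these weights lie in $\Lambda$ for small $\varepsilon$.
The total correction $g$ satisfies $Ng=-\varepsilon\chi H$. Because
$H\cdot\nabla\chi\ge0$,
\[
 N^2\{|g|^2+2\dv_x(W_Ng)\}\le(C\varepsilon^2-\varepsilon)\chi|z|^{-2}.
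\]
With probability at least $c$, uniformly in $\theta_0$ and large $N$, the
Gaussian vector $S_N^{-1}X$ has norm between $2R/\sqrt N$ and
$C(|\theta_0|+N^{-1/2})$. Take $\varepsilon$ small and apply \eqref{eq:cert}.

(ii) The trace condition implies $n\ge3$, so (i) gives sufficiency. For
necessity we record a time change. Let $h=a\tilde h$ with $a>0$, and let $y_s$
and $\tilde G_s$ be the trajectory and Jacobian of $\tilde h$ from $x$. Then
$dt=ds/a(y_s)$ and $G_t=\tilde G_sa(y_s)/a(x)$. Hence
\begin{equation}\label{eq:time}
 U[h,\beta](x)\ge a(x)\int\frac{\beta(y_s)}{a(y_s)^2\,\tilde G_s}\,ds .
\end{equation}
Take $h=f$, $\beta=|b|^2$, $a=1/\eta$, and $\tilde h(x)=S^2Qx$. With $z=S^{-1}x$,
the integral is $\int_0^\infty|Me^{sM}z|^2e^{-s\Tr M}ds$. If
$\Tr M\le2\lambda_{\max}(M)$, it diverges for almost every $z$, and
Theorem~\ref{thm:single} applies.
\end{proof}

\begin{remark}[Two standard kernels that fail separately]
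Let $\Sigma=I$ and $\sigma=1$, so that $M_j=Q_j$. The diagonal kernel with
entries $\gamma^{k-1}$ has $\Tr Q\le\lambda_{\max}(Q)/(1-\gamma)$. The
tuned/correlated (TC) kernel $K[k,l]=\gamma^{\max(k,l)}$ has
\begin{equation}\label{eq:tc}
 \theta^\top Q\theta=\sum_{k<n}
 \frac{(\theta_k-\theta_{k+1})^2}{\gamma^k(1-\gamma)}
 +\frac{\theta_n^2}{\gamma^n}.
\end{equation}
Thus $\Tr Q\le\gamma^{-n}(1+\gamma^2)/(1-\gamma)^2$ and
$\lambda_{\max}(Q)\ge Q[n,n]=\gamma^{-n}/(1-\gamma)$. For $\gamma\le\sqrt2-1$,
neither kernel can be safeguarded at any order $n$. However, the top eigenvector
of the diagonal $Q$ is the last coordinate vector, which is not an eigenvector
of \eqref{eq:tc}. For every $n\ge3$ and all large $N$, a mixture using both
kernels therefore beats ML at every parameter.
\end{remark}

\begin{corollary}[The oracle is not attainable]\label{cor:oracle}
Let $J=1$, $\Sigma=I$, $\sigma=1$, and $\eta(\theta)=\theta^\top Q\theta/n$. If
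\begin{equation}\label{eq:range}
 (n+2)\lambda_{\min}(Q)\le\Tr Q<\tfrac12(n+4)\lambda_{\max}(Q),
\end{equation}
then no weights attain $\min\{0,\cX1\}$, where $\cX1$ is the XMSE of the EB
estimator. In particular, none attain the oracle profile.
\end{corollary}

\begin{proof}
Otherwise Theorem~\ref{thm:profiles} gives $\omega\in\cW$ with $\cX\omega\le0$
and $\cX\omega\le\cX1$. Here $b=\nabla\log\pi$ for
$\pi=(\theta^\top Q\theta)^{-n/2}$. With $\nu=1-\omega$, the second inequality
becomes
\[
 \dv(\nu\pi b)\ge\tfrac12\pi|b|^2\nu^2 .
\]
Apply \eqref{eq:time} with $h=\pi b$, $\beta=\frac12\pi|b|^2$, and
$\tilde h(x)=-Qx$. The integrand is
\[
 \tfrac12|Qy_s|^2(y_s^\top Qy_s)^{n/2}e^{s\Tr Q},\qquad y_s=e^{-sQ}x .
\]
For almost every $x$ this is at least
$c\exp[s\{\Tr Q-(n+2)\lambda_{\min}(Q)\}]$, so the integral diverges.
Lemma~\ref{lem:max} gives $\omega=1$ almost everywhere. But
\[
 \cX1=\frac{n}{\theta^\top Q\theta}
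 \Big\{(n+4)\frac{\theta^\top Q^2\theta}{\theta^\top Q\theta}-2\Tr Q\Big\}
\]
is positive near a top eigenvector of $Q$. This contradicts $\cX\omega\le0$.
\end{proof}

The main experiment of \cite{chen2026} uses white input and includes the TC
kernel with $n=20$ and $\gamma=0.95$. For that kernel, \eqref{eq:tc} gives
$1322<\Tr Q<1324$. The constant and alternating vectors give
$\lambda_{\min}(Q)<0.14$ and $\lambda_{\max}(Q)>132$. Hence \eqref{eq:range}
holds.

\section{Finite-Sample Algorithm}

Fix $N$ and write $W=W_N$. For one base estimator $X+d(X)$, the construction of
Theorem~\ref{thm:single} can be carried out without any asymptotic
approximation.
\begin{enumerate}
\item Solve $\dot x_t=-Wd(x_t)$ from $x_0=\thetaml$, and compute
$G_t=\exp\{-\int_0^t\Tr(W\,Dd(x_s))\,ds\}$.
\item Compute
$\widehat U=\sup_{T\ge0}\{\int_0^T|d(x_t)|^2G_t^{-1}dt+G_T^{-1}\}$.
\item Return $\thetamix=\thetaml+d(\thetaml)/\widehat U$.
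\end{enumerate}

\begin{theorem}[Exact safety]\label{thm:exact}
If $d$ is $C^1$ and has at most linear growth, then for every $\theta_0$,
\[
 \mse(\thetamix)\le\mse(\thetaml)-\E|\thetamix-\thetaml|^2 .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:max} on $\R^n$ with $h=-Wd$ and $\beta=|d|^2$. The
correction $g=d/U[h,\beta]$ satisfies \eqref{eq:cert} with $v=|g|^2$.
\end{proof}

For $W=I$, $d(x)=-x$, and $n\ge3$, one finds
$\widehat U=\max\{1,|X|^2/(n-2)\}$. The algorithm then returns the positive-part
James--Stein estimator.

We finish with linear base estimators $X-M_jW^{-1}X$, where $M_j\succeq0$ is
symmetric. Regularization with a fixed kernel matrix $P$ has $M=W(P+W)^{-1}W$.
Least squares under a full-rank restriction $R\theta=0$ has
$M=WR^\top(RWR^\top)^{-1}RW$. The class thus includes model averaging over
submodels.

\begin{theorem}[Linear base estimators]\label{thm:linear}
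(i) If $\sum_jM_j$ has rank at least three and there is no common dominant
direction, then some weights give $\mse(\thetamix)<\mse(\thetaml)$ for every
$\theta_0$.

(ii) Let $J=1$, $M\ne0$, and $\Tr M\le2\lambda_{\max}(M)$. A measurable weight
$\omega\in[0,1]$ with $\mse(\thetamix)\le\mse(\thetaml)$ for every $\theta_0$
vanishes almost everywhere.

Hence a single linear base estimator has a mixture that dominates ML if and
only if $\Tr M>2\lambda_{\max}(M)$.
\end{theorem}

\begin{proof}
(i) Let $z$ be the projection of $W^{-1}x$ on the range of $\sum_jM_j$, and apply
Lemma~\ref{lem:matrices} on this range. Use $\omega_j=\varepsilon\chi a_j$, where
the smooth function $\chi(|z|)$ increases from zero to one on $[1,2]$. As in
Theorem~\ref{thm:kernels}(i), \eqref{eq:cert} holds with
$v=\varepsilon\chi|z|^{-2}$ for small $\varepsilon$.

(ii) Put $z=aW^{-1}x$, with $a>0$ so small that $aW^{-1}X$ has covariance at most
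$I/2$. Rotate the coordinates so that $M$ is diagonal, with first entry
$\lambda=\lambda_{\max}(M)$. A Gaussian density with precision matrix at most
$2I$ is an average of sampling densities of $z$. Averaging \eqref{eq:stein} and
using $|Mz|\ge\lambda|z_1|$ therefore gives
\begin{equation}\label{eq:mix}
 \kappa\int\omega^2z_1^2m\le-2\int\omega\,Mz\cdot\nabla m,
 \qquad\kappa=\lambda^2/a^2,
\end{equation}
whenever $m$ is such a density.

Let $\Psi$ be the standard normal distribution function and $e_1$ the first
coordinate vector. Fix $\delta>0$, and let $L>\delta$ and $T>0$. Write
$\delta_t=\delta e^{\lambda t}$, $s=z_1-\delta_t$, and $\chi_t=1-t/T$. Define
\[
 E_t(z)=e^{-|e^{-tM}z-Le_1|^2/2}\,\Psi(s),\qquad
 m=\int_0^T\chi_t^2E_t\,dt .
\]
Since $\Psi(s)=\int_{\delta_t}^\infty\Psi'(z_1-u)\,du$, the function $E_t$ is a
positive mixture of Gaussian densities with precision
$e^{-2tM}+e_1e_1^\top\preceq2I$. By Fubini's theorem, \eqref{eq:mix} holds for
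this $m$.

Direct differentiation gives
$(Mz\cdot\nabla+\partial_t)E_t=\lambda s\{\Psi'(s)/\Psi(s)\}E_t$. Integrate by
parts in $t$ and discard the nonnegative terms. This yields
\[
 -Mz\cdot\nabla m\le\int_0^T\chi_tr_tE_t\,dt,\qquad
 r_t=\frac2T+\lambda s_-\frac{\Psi'(s)}{\Psi(s)} .
\]
For $|z_1|>1$ use
$2\omega\chi_tr_t\le\frac\kappa2\omega^2\chi_t^2z_1^2+2r_t^2/(\kappa z_1^2)$,
and for $|z_1|\le1$ use $\omega\chi_t\le1$. Then \eqref{eq:mix} implies
\begin{multline}\label{eq:error}
 \int\omega^2z_1^2m\le C\int_0^T\!\!\int_{|z_1|>1}\frac{r_t^2}{z_1^2}E_t\,dz\,dt\\
 +C\int_0^T\!\!\int_{|z_1|\le1}r_tE_t\,dz\,dt .
\end{multline}

The constants below may depend on $\delta$ but not on $L$ or $T$. Integration
over $z_2,\ldots,z_n$ contributes $Ce^{t(\Tr M-\lambda)}\le C\delta_t$; this is
where the trace condition is used. The remaining Gaussian factor of $E_t$ is at
most one, and it is at most $e^{-(L-\delta)^2/2}$ when $s<0$. For $s<0$, both
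$|s|\Psi'(s)$ and $s^2\Psi'(s)^2/\Psi(s)$ are at most $Ce^{-s^2/4}$. Splitting
the integrals at $z_1=\delta_t/2$ gives
\begin{gather*}
 \int_{|z_1|>1}\frac{\Psi(s)}{z_1^2}\,dz_1\le\frac C{\delta_t},\qquad
 \int_{|z_1|\le1}\Psi(s)\,dz_1\le\frac C{\delta_t^2},\\
 \int e^{-s^2/4}\min(1,z_1^{-2})\,dz_1\le\frac C{\delta_t^2}.
\end{gather*}
Since $\int_0^\infty dt/\delta_t<\infty$, the right side of \eqref{eq:error} is
at most $C\{1/T+e^{-(L-\delta)^2/2}\}$.

Let $D$ be a compact subset of $\{z_1\ge3\delta\}$. For large $L$ and $T$, the
times with $e^{\lambda t}\le3/2$ give $m\ge c_De^{-(L-2\delta)^2/2}$ on $D$.
Letting $T\to\infty$, we obtain
\[
 \int_D\omega^2\le C_D\,e^{\{(L-2\delta)^2-(L-\delta)^2\}/2}.
\]
The right side tends to zero as $L\to\infty$. Since $\delta$ and $D$ were
arbitrary, $\omega=0$ almost everywhere on $\{z_1>0\}$. Reflection gives the
other half-space.
\end{proof}

\section{Limitations and Future Work}

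The general necessity results hold at the XMSE scale. Necessity at a fixed
sample size is proved only for one linear base estimator, so gains of order
$o(N^{-2})$ are not excluded for nonlinear ones. For several kernels with a
common dominant direction, Theorem~\ref{thm:flow} still decides the question,
but we have not reduced it to a matrix condition.

The weights in Theorems~\ref{thm:generic}, \ref{thm:kernels}(i),
and~\ref{thm:linear}(i) come from a separation argument. They are built from a
solution of the linear inequality \eqref{eq:strict}, but we give no lower bound
on the constant in the gain and no numerical study. Unknown noise variance,
model misspecification, and growing order are not treated.

\section{Conclusion}

Whether mixing with ML can protect an estimator is a global property of its
correction field: the reversed corrections must carry a flow of finite energy.
One base estimator confines this flow to its own trajectories, and familiar
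estimators then fail in every dimension. A second base estimator in general
position lets the flow spread, and Stein's condition $n\ge3$ is all that
remains.

\begin{thebibliography}{99}

\bibitem{pillonetto2022}
G. Pillonetto, T. Chen, A. Chiuso, G. De Nicolao, and L. Ljung.
\emph{Regularized System Identification: Learning Dynamic Models from Data}.
Springer, 2022.

\bibitem{ju2025xmse}
Y. Ju, B. Wahlberg, and H. Hjalmarsson.
Excess mean squared error of empirical Bayes estimators.
arXiv:2503.11863, 2025.

\bibitem{chen2026}
M. Chen and J. Zheng.
XMSE-aware adaptive empirical Bayes estimation.
arXiv:2606.26975, 2026.

\bibitem{james1961}
W. James and C. Stein.
Estimation with quadratic loss.
In \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, volume 1,
pages 361--379, 1961.

\bibitem{bock1975}
M. E. Bock.
Minimax estimators of the mean of a multivariate normal distribution.
\emph{Ann. Statist.}, 3:209--218, 1975.

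\bibitem{brown1975}
L. D. Brown.
Estimation with incompletely specified loss functions (the case of several
location parameters).
\emph{J. Amer. Statist. Assoc.}, 70:417--427, 1975.

\bibitem{stein1981}
C. M. Stein.
Estimation of the mean of a multivariate normal distribution.
\emph{Ann. Statist.}, 9:1135--1151, 1981.

\bibitem{kuriki2000}
S. Kuriki and A. Takemura.
Shrinkage estimation towards a closed convex set with a smooth boundary.
\emph{J. Multivariate Anal.}, 75:79--111, 2000.

\bibitem{george1986}
E. I. George.
Minimax multiple shrinkage estimation.
\emph{Ann. Statist.}, 14:188--205, 1986.

\bibitem{bhagwat2026}
P. Bhagwat, W. E. Strawderman, and E. I. George.
Proper Bayes minimax multiple shrinkage estimation.
arXiv:2607.23717, 2026.

\bibitem{hansen2016}
B. E. Hansen.
Efficient shrinkage in parametric models.
\emph{J. Econometrics}, 190:115--132, 2016.

\bibitem{cheng2019}
X. Cheng, Z. Liao, and R. Shi.
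On uniform asymptotic risk of averaging GMM estimators.
\emph{Quantitative Economics}, 10:931--979, 2019.

\bibitem{bellec2018}
P. C. Bellec.
Optimal bounds for aggregation of affine estimators.
\emph{Ann. Statist.}, 46:30--59, 2018.

\bibitem{peng2026}
J. Peng.
Optimal rates for aggregation of affine estimators.
arXiv:2609.07166, 2026.

\bibitem{ju2026bayes}
Y. Ju, Y. Wang, J. He, B. Wahlberg, and H. Hjalmarsson.
Bayes estimators with performance comparable to empirical Bayes estimators and
improved local robustness.
arXiv:2609.06696, 2026.

\bibitem{brown1971}
L. D. Brown.
Admissible estimators, recurrent diffusions, and insoluble boundary value
problems.
\emph{Ann. Math. Statist.}, 42:855--903, 1971.

\bibitem{ghosh1981}
J. K. Ghosh and B. K. Sinha.
A necessary and sufficient condition for second order admissibility with
applications to Berkson's bioassay problem.
\emph{Ann. Statist.}, 9:1334--1338, 1981.

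\bibitem{levit1986}
B. Ya. Levit.
Second-order asymptotic optimality and positive solutions of Schr\"odinger's
equation.
\emph{Theory Probab. Appl.}, 30:333--363, 1986.

\bibitem{lyons1983}
T. Lyons.
A simple criterion for transience of a reversible Markov chain.
\emph{Ann. Probab.}, 11:393--402, 1983.

\bibitem{bakhtin2012}
Y. Bakhtin and T. Hurth.
Invariant densities for dynamical systems with random switching.
\emph{Nonlinearity}, 25:2937--2952, 2012.

\bibitem{benaim2015}
M. Bena\"im, S. Le Borgne, F. Malrieu, and P.-A. Zitt.
Qualitative properties of certain piecewise deterministic Markov processes.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 51:1040--1075, 2015.

\bibitem{vovk2009}
V. Vovk.
Superefficiency from the vantage point of computability.
\emph{Statist. Sci.}, 24:73--86, 2009.

\bibitem{brown1997}
L. D. Brown, M. G. Low, and L. H. Zhao.
Superefficiency in nonparametric function estimation.
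\emph{Ann. Statist.}, 25:2607--2625, 1997.

\bibitem{fan1953}
K. Fan.
Minimax theorems.
\emph{Proc. Natl. Acad. Sci. USA}, 39:42--47, 1953.

\bibitem{diperna1989}
R. J. DiPerna and P.-L. Lions.
Ordinary differential equations, transport theory and Sobolev spaces.
\emph{Invent. Math.}, 98:511--547, 1989.

\bibitem{krener1974}
A. J. Krener.
A generalization of Chow's theorem and the bang-bang theorem to nonlinear
control problems.
\emph{SIAM J. Control}, 12:43--52, 1974.

\bibitem{lobry1972}
C. Lobry.
Une propri\'et\'e g\'en\'erique des couples de champs de vecteurs.
\emph{Czechoslovak Math. J.}, 22:230--237, 1972.

\end{thebibliography}
\end{document}
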